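# The iteration complexity of best responses in ordinal potential games with shared constraints and mixed-integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Gauss-Southwell method of Sagratella for games with a shared compact convex constraint set, mixed-integer variables, and continuously differentiable player-convex costs. The method is known to reach an $\varepsilon$-approximate equilibrium in finitely many iterations if the game has a continuous ordinal potential, but the known iteration bound requires an exact potential. We assume only that the shared convex set contains no improvement cycle and that every player is chosen at bounded intervals, and we prove an explicit bound $O(\varepsilon^{-\alpha})$ that involves no potential. If $c_1\ge\dots\ge c_N$ are the numbers of continuous variables of the players, then $\alpha=\sum_\nu\min\{c_\nu,c_{\nu+1}+\dots+c_N\}$. Conversely, let $d=c_2+\dots+c_N\ge1$. For every small $\varepsilon$ we construct a game on a cube, with 1-Lipschitz costs and a smooth ordinal potential, in which every improvement path from a given point to an $\varepsilon$-approximate equilibrium has $\Omega(\varepsilon^{-d})$ steps. The two exponents coincide for two players, and for any number of players with equally many continuous variables.

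**Keywords** Generalized Nash equilibrium problem · Ordinal potential game · Mixed-integer variables · Best response · Iteration complexity

## 1 Introduction

Potential games [11] are a class of Nash equilibrium problems (NEPs) that can be solved by letting one player at a time improve its strategy. Facchinei, Piccialli and Sciandrone [6] developed such methods for generalized problems (GNEPs), in which the players share constraints. Sagratella [12] allowed mixed-integer variables and proposed a Gauss-Southwell method, for which he proved two results:

- With a continuous ordinal potential, the method finds an $\varepsilon$-approximate equilibrium in finitely many iterations [12, Theorem 4].
- With an exact potential that has a Lipschitz gradient, it needs $O(1/\varepsilon)$ iterations [12, Theorem 5].

The first result comes from a compactness argument and gives no bound. The proof of the second does not extend to ordinal potentials, because a gain of $\varepsilon$ for a player may lower such a potential by an arbitrarily small amount.

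To our knowledge, later work has left this gap open. Fabiani et al. [5] prove asymptotic convergence of proximal best responses for mixed-integer NEPs with a generalized ordinal potential. The methods in [7,8] rely on cutting planes or convexification. The $O(1/\varepsilon)$ count of updates in [1] rests on an exact potential, and the gradient dynamics in [2] concern NEPs under a nondegeneracy assumption.

Two earlier results are closer to ours. Kukushkin [10] showed, for NEPs with compact strategy sets and continuous preferences, that the absence of improvement cycles is enough to approach the set of equilibria by finitely many improvements. His result has no rate and no shared constraints. Durand and Gaujal [4] showed that best responses take $NA^{N-1}$ moves in the worst case in finite potential games with $N$ players and $A$ strategies each.

We strengthen [12, Theorem 4] in both hypothesis and conclusion, without changing the algorithm. The continuous ordinal potential is replaced by the absence of improvement cycles in the shared convex set. Finite termination is replaced by an explicit bound, polynomial in $1/\varepsilon$ for fixed dimensions. For $N$ players with $m$ continuous variables each, the worst-case order is exactly $\varepsilon^{-(N-1)m}$. For two players it is exactly $\varepsilon^{-\min\{c_1,c_2\}}$. Here the worst case is taken with the dimensions fixed and with uniform bounds on the Lipschitz constant of the costs and on the geometry of the shared set.

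In section 2 we describe the game and the method. In section 3 we prove the upper bound. In section 4 we prove a lower bound for all methods based on unilateral improvements, and we state the cases in which the two bounds do not meet.

## 2 Problem description

We use the setting of [12]. Player $\nu\in\{1,\dots,N\}$ controls $x^\nu\in\mathbb R^{n_\nu}$, and we write $\mathbf x=(x^\nu,\mathbf x^{-\nu})\in\mathbb R^n$. The player solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,\mathbf x^{-\nu})\quad\text{s.t.}\quad (x^\nu,\mathbf x^{-\nu})\in X,\qquad x^\nu_j\in\mathbb Z,\quad j=1,\dots,i_\nu. \tag{1}$$

The set $X\subseteq\mathbb R^n$ is convex and compact. The cost $\theta_\nu:\mathbb R^n\to\mathbb R$ is continuously differentiable and convex in $x^\nu$. The set $\Omega$ of the points of $X$ that satisfy all integrality constraints is nonempty. A *best response* is a solution of (1). A point of $\Omega$ is an *$\varepsilon$-approximate equilibrium* if no player can lower its cost by more than $\varepsilon$ with a best response.

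A function $P$ is an *ordinal potential* if, for every $\nu$ and all $\mathbf x,\mathbf y\in X$ with $\mathbf x^{-\nu}=\mathbf y^{-\nu}$,

$$\theta_\nu(\mathbf y)<\theta_\nu(\mathbf x)\iff P(\mathbf y)<P(\mathbf x).$$

If $\mathbf x^{-\nu}=\mathbf y^{-\nu}$ and $\theta_\nu(\mathbf y)<\theta_\nu(\mathbf x)$, we call $\mathbf x\to\mathbf y$ an *improvement step* of player $\nu$, with *gain* $\theta_\nu(\mathbf x)-\theta_\nu(\mathbf y)$. An *improvement path* is a sequence of consecutive improvement steps. It is a *cycle* if it has at least one step and returns to its first point.

**Assumption 1** *There is no improvement cycle in $X$.*

Any ordinal potential, continuous or not, implies Assumption 1. Hence all the games of [12] satisfy it. The converse fails: the game with $X=[-1,1]^2$, $\theta_1=x^1x^2$ and $\theta_2=0$ has neither a cycle nor an ordinal potential. Like the potential condition in [12], Assumption 1 concerns $X$ and not only $\Omega$.

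**Algorithm 1** (Gauss-Southwell method [12]) Start from a point of $\Omega$. While the current point is not an $\varepsilon$-approximate equilibrium, choose a player and compute a best response for it. Adopt this response if its gain exceeds $\varepsilon$, and otherwise keep the current point.

An iteration that changes the point is called a *move*.

Let $c_\nu=n_\nu-i_\nu$ be the number of continuous variables of player $\nu$, and label the players so that $c_1\ge\dots\ge c_N$. Put

$$c=\sum_{\nu=1}^N c_\nu,\qquad \bar c_\nu=\sum_{\mu>\nu}c_\mu,\qquad d=c-c_1,\qquad \alpha=\sum_{\nu=1}^N\min\{c_\nu,\bar c_\nu\}. \tag{2}$$

For $\nu<N$ we have $c_{\nu+1}\le\min\{c_\nu,\bar c_\nu\}\le c_\nu$, so $d\le\alpha\le c-c_N$. We call the dimensions *balanced* if the positive $c_\nu$ are all equal, except possibly for the last one. Then $\min\{c_\nu,\bar c_\nu\}=c_{\nu+1}$ for all $\nu<N$, and hence $\alpha=d$. The dimensions are always balanced when at most two players have continuous variables.

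We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. We assume that $X$ is not a singleton, and we use four constants.

- $D$ is the diameter of $X$ in the norm $\|\cdot\|$.
- $r>0$ is such that, for some $\bar{\mathbf x}\in X$, every $\mathbf x\in\operatorname{aff}X$ with $\|\mathbf x-\bar{\mathbf x}\|\le r$ lies in $X$. Note that $r\le D$.
- $G>0$ is a Lipschitz constant of all the $\theta_\nu$, in the norm $\|\cdot\|$, on the product of the projections of $X$ onto the spaces $\mathbb R^{n_\nu}$.
- $K$ is the number of values taken on $\Omega$ by the vector of all integer variables, with $K=1$ if there are none.

These constants exist for every game (1). In particular, $X$ may have empty interior.

## 3 Upper bounds for the Gauss-Southwell method

Throughout this section $\varepsilon>0$, Assumption 1 holds, and

$$\delta=\frac{r\varepsilon}{8GD},\qquad \rho=1+\frac{16\,c\,GD^2}{r\varepsilon},\qquad A=(2c+1)K .$$

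We first show that a path with large gains cannot almost return to an earlier point. The idea of perturbing a near return into a cycle is in the spirit of [10]. With shared constraints the perturbed path may leave $X$, so we also contract it toward $\bar{\mathbf x}$.

**Lemma 1** *Let $\mathbf x^0,\dots,\mathbf x^T$, with $T\ge1$, be an improvement path in $X$ whose gains all exceed $\varepsilon$, and let its last step be made by player $\nu$. Then*

$$\|\mathbf x^{0,-\nu}-\mathbf x^{T,-\nu}\|>\delta\qquad\text{or}\qquad\theta_\nu(\mathbf x^0)>\theta_\nu(\mathbf x^T)+\varepsilon/2 .$$

*Proof* Suppose that both inequalities fail. Put $t=\varepsilon/(8GD)$, so that $\delta=tr$. No gain exceeds $GD$, so $t<1$.

Let $V$ be the linear space parallel to $\operatorname{aff}X$. For $\mu\ne\nu$, let $\mathbf v_\mu$ be the sum of the displacements $\mathbf x^l-\mathbf x^{l-1}$ made by player $\mu$. Then $\mathbf v_\mu\in V$, its block $\mu$ equals $x^{T,\mu}-x^{0,\mu}$, and its other blocks vanish.

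For $0\le l<T$, let $\mathbf p^l$ be the sum of the vectors $-\mathbf v_\mu$ over those players $\mu\neq\nu$ whose last step is among the first $l$ steps. Then

$$\mathbf p^0=0,\qquad \mathbf p^l\in V,\qquad\|\mathbf p^l\|\le\delta,\qquad \mathbf x^{T-1}+\mathbf p^{T-1}=(x^{T-1,\nu},\mathbf x^{0,-\nu}).$$

Define

$$\mathbf z^l=(1-t)(\mathbf x^l+\mathbf p^l)+t\bar{\mathbf x}\quad(0\le l<T),\qquad \mathbf z^T=\mathbf z^0 .$$

For $l<T$, the point $\mathbf z^l$ is a convex combination of $\mathbf x^l$ and $\bar{\mathbf x}+(1-t)\mathbf p^l/t$. Both points lie in $X$, so $\mathbf z^l\in X$. Moreover,

$$\|\mathbf z^l-\mathbf x^l\|\le tD+\delta\le \frac{\varepsilon}{4G}.$$

By construction, for $1\le l\le T$ the points $\mathbf z^{l-1}$ and $\mathbf z^l$ differ only in the block of the player who makes step $l$. For $l<T$ this player gains more than $\varepsilon-2(\varepsilon/4)>0$. For $l=T$,

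$$\theta_\nu(\mathbf z^{T-1})-\theta_\nu(\mathbf z^0)\ \ge\ \theta_\nu(\mathbf x^{T-1})-\theta_\nu(\mathbf x^0)-\frac\varepsilon2\ \ge\ \theta_\nu(\mathbf x^{T-1})-\theta_\nu(\mathbf x^T)-\varepsilon\ >\ 0 .$$

Thus $\mathbf z^0,\dots,\mathbf z^T$ is an improvement cycle in $X$, contrary to Assumption 1. □

Lemma 1 separates the moves of a player in the space of the rivals' variables together with the player's own cost. The cost coordinate cannot simply be dropped, since with shared constraints the optimal value of (1) need not be Lipschitz, or even continuous, in $\mathbf x^{-\nu}$. The next lemma shows that this coordinate nevertheless does not raise the exponent. We sort points by supporting normals, a classical device for convex surfaces, see e.g. [3].

**Lemma 2** *Consider a stretch of consecutive moves of Algorithm 1, all made by players in a set $I$. Let $\nu\in I$ and $m=\sum_{\mu\in I\setminus\{\nu\}}c_\mu$. Then player $\nu$ makes at most $A\rho^m$ moves in this stretch.*

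*Proof* Fix one of the $K$ values of the integer variables. Let $\mathbf x^k$, $k\in S$, be the points of the stretch that have this value and result from a move of player $\nu$. It suffices to prove $|S|\le(2m+1)\rho^m$.

These points differ only in the continuous variables $y^k\in\mathbb R^{c_\nu}$ of player $\nu$ and the continuous variables $u^k\in\mathbb R^m$ of the other players in $I$. Freeze all remaining coordinates. Write $f(y,u)$ for $\theta_\nu$, and $Y$ for the resulting convex section of $X$. Since $\mathbf x^k$ results from a best response,

$$v^k:=f(y^k,u^k)=\min\{f(y,u^k):(y,u^k)\in Y\}. \tag{3}$$

If $m=0$, all the $v^k$ coincide and Lemma 1 gives $|S|\le1$. So let $m\ge1$, and put $\xi^k=(u^k,v^k/(2G))\in\mathbb R^{m+1}$. These points lie in a cube of side $D$. Apply Lemma 1 to the part of the run between two of them. Since $\delta\le\varepsilon/(4G)$, we obtain

$$\|\xi^j-\xi^k\|>\delta\qquad(j\ne k). \tag{4}$$

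For $k\in S$, consider the set

$$E_k=\{(u,\tau):\ 2G\tau\ge f(y,u^k)\text{ for some }y\text{ with }(y,u)\in Y\}.$$

The second argument of $f$ is frozen at $u^k$, so $E_k$ is convex. It contains $\xi^k$, and by (3) this point is not interior. Hence there is $\pi^k$ with $\|\pi^k\|=1$ and $\pi^k\cdot(\xi-\xi^k)\ge0$ for all $\xi\in E_k$. The last coordinate of $\pi^k$ is nonnegative, because $E_k$ is closed under increasing $\tau$.

For $j\in S$ we have $f(y^j,u^k)\le v^j+G\|u^j-u^k\|$. Therefore $\xi^j+(0,\tfrac12\|u^j-u^k\|)\in E_k$, and

$$\pi^k\cdot(\xi^j-\xi^k)\ge-\tfrac12\|\xi^j-\xi^k\|. \tag{5}$$

Assign to each $k$ a pair $(i,\sigma)$ with $\pi^k_i=\sigma\in\{-1,1\}$. This splits $S$ into at most $2m+1$ classes. Take two distinct indices in the class $(i,\sigma)$, and name them $j,k$ so that $\Delta=\xi^j-\xi^k$ satisfies $\sigma\Delta_i\le0$. Let $\Delta'$ be $\Delta$ with coordinate $i$ deleted. By (5),

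$$-|\Delta_i|+m\|\Delta'\|\ge-\tfrac12\|\Delta\|.$$

If $\|\Delta\|=|\Delta_i|$, this gives $\|\Delta\|\le2m\|\Delta'\|$. Otherwise $\|\Delta\|=\|\Delta'\|$. In both cases (4) yields $\|\Delta'\|>\delta/(2m)$.

After coordinate $i$ is deleted, the points of a class thus lie in an $m$-dimensional cube of side $D$, at mutual distances greater than $\delta/(2m)$. There are at most $(1+2mD/\delta)^m\le\rho^m$ of them. □

**Theorem 1** *Let the game (1) satisfy Assumption 1, and let $\varepsilon>0$. For every starting point and every choice of players and best responses, Algorithm 1 makes at most*

$$M=\min\big\{(1+A)^N\rho^{\alpha},\ NA\rho^{\,c-c_N}\big\}$$

*moves, of which at most $A\rho^{\,c-c_\nu}$ are made by player $\nu$. If every player is chosen at least once in any $h$ consecutive iterations, the algorithm returns an $\varepsilon$-approximate equilibrium after at most $hM=O(h\,\varepsilon^{-\alpha})$ iterations.*

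*Proof* Lemma 2 with $I=\{1,\dots,N\}$ gives the bound for each player. Summing over the players gives the second term of $M$.

For the first term, put $\alpha_j=\sum_{\nu\ge j}\min\{c_\nu,\bar c_\nu\}$. We show by backward induction on $j$ that a stretch in which only the players $j,\dots,N$ move has at most $(1+A)^{N-j+1}\rho^{\alpha_j}-1$ moves. This is clear for $j=N+1$.

Let $j\le N$, and let $\nu\ge j$ be the first index with $c_\nu\ge\bar c_\nu$. It exists because $\bar c_N=0$. Then

$$b:=(c_j+\dots+c_N)-c_\nu=c_j+\dots+c_{\nu-1}+\bar c_\nu=\alpha_j-\alpha_{\nu+1}.$$

Each player $\mu\in\{j,\dots,\nu\}$ has $c_\mu\ge c_\nu$, so by Lemma 2 it makes at most $A\rho^b$ moves in the stretch. The total number $M'$ of moves of these players therefore satisfies $M'+1\le(1+A)^{\nu-j+1}\rho^b$.

These moves cut the stretch into $M'+1$ possibly empty stretches in which only the players $\nu+1,\dots,N$ move. By induction, the total number of moves plus one is at most

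$$(M'+1)(1+A)^{N-\nu}\rho^{\alpha_{\nu+1}}\le(1+A)^{N-j+1}\rho^{\alpha_j}.$$

The case $j=1$ gives the first term of $M$.

Finally, if the current point is not an $\varepsilon$-approximate equilibrium, then a move occurs within the next $h$ iterations. This proves the last claim. □

*Remark 1* If $\alpha=1$, Theorem 1 gives the order $O(h/\varepsilon)$ of [12, Theorem 5] without an exact potential or a Lipschitz gradient. If $\alpha\ge2$ and the hypotheses of that theorem hold, its bound remains the better one. We show below that it cannot be extended to ordinal potentials when $d\ge2$.

## 4 Lower bounds for methods based on unilateral improvements

Let $d\ge1$. We construct a game that confines the players to a thin tube around a long curve. Hiding a long path in a cube is a standard device for lower bounds [9,13]. Here it must be combined with three further requirements: the costs must be convex in the players' own variables, uniformly Lipschitz, and ordered by a single potential.

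**Lemma 3** *There is $\Lambda\ge1$, depending only on $d$, such that for every integer $R\ge2$ there is a smooth, properly embedded, unit-speed curve $\gamma:\mathbb R\to\mathbb R^d$ with the following properties.*

*(i) $|\gamma(t)|\le\Lambda R$ for $0\le t\le R^d$.*

*(ii) Every point $u$ of $U=\{u:\operatorname{dist}(u,\gamma)<3\}$ has a unique nearest point $\gamma(s(u))$ on the curve. The functions $s$ and $\varphi=\operatorname{dist}(\cdot,\gamma)^2$ are smooth on $U$, and their first and second derivatives are bounded by $\Lambda$.*

*(iii) On $U$ we have $\nabla s\cdot\nabla\varphi=0$, $\ |\nabla s|\ge1/\Lambda$ and $|\nabla\varphi|^2=4\varphi$.*

*Proof* Traverse the grid $\{1,\dots,R\}^d$ by the usual back-and-forth lattice path, which joins two distinct corners. Prolong both ends by rays parallel to the first axis and pointing away from the grid. The result is a self-avoiding lattice path. Round each right angle, within distance $1/10$ of its vertex, with a congruent copy of one fixed smooth arc.

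Nonconsecutive edges of the lattice path are at distance at least 1. Hence, inside any ball of radius $1/4$, the curve agrees with a congruent copy of one of two models: a line, or two rays joined by the fixed arc. Apply the tubular neighbourhood theorem to these two models. It gives a radius, independent of $R$, within which nearest points are unique and the arclength of the nearest point and the squared distance are smooth, with uniformly bounded derivatives.

Dilate the curve by a fixed factor, at least 2, that makes this radius at least 3. Parametrize it by arclength, with $\gamma(0)$ the midpoint of the edge entering the grid. This gives (ii). It also gives (i), because every edge retains a straight part of length at least $8/5$.

Finally, $\nabla\varphi=2(u-\gamma(s))$. Differentiating $(u-\gamma(s))\cdot\gamma'(s)=0$ gives

$$\big(1-(u-\gamma(s))\cdot\gamma''(s)\big)\nabla s=\gamma'(s).$$

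Since $\gamma''$ is uniformly bounded, (iii) follows after enlarging $\Lambda$. □

For the moment we omit the integer variables, so that $\mathbf x\in\mathbb R^c$. Let $J_\nu:\mathbb R^{c_\nu}\to\mathbb R^{c_1}$ pad a vector with zeros, and put

$$w=\sum_{\nu=1}^N J_\nu x^\nu\in\mathbb R^{c_1},\qquad u=(x^2,\dots,x^N)\in\mathbb R^d .$$

The map $\mathbf x\mapsto(w,u)$ is a linear isomorphism. A step of a single player changes $w$ by a vector of the same Euclidean length as the step.

Fix two smooth functions. The first, $\chi:\mathbb R^{c_1}\to[0,1]$, equals 1 for $|w|\le1$ and 0 for $|w|\ge2$. The second, $\psi:[0,\infty)\to\mathbb R$, equals $1-t$ on $[0,1]$, is nonpositive on $[1,\infty)$, and vanishes on $[4,\infty)$. Let $\beta=\psi\circ\varphi$ on $U$ and $\beta=0$ elsewhere. For $0<\kappa\le\min\{1/12,1/(2\Lambda)\}$, define

$$q(w)=\sqrt{1+|w|^2}-1,\qquad Q=q(w)-\kappa\chi(w)\beta(u),\qquad Z=\{Q<0\}.$$

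On $Z$ we have $q<\kappa$ and $\beta>0$. Since $|w|^2=q(q+2)$, it follows that on $Z$

$$|w|^2<3\kappa\le\tfrac14,\qquad\varphi(u)<1,\qquad Q=q(w)+\kappa\varphi(u)-\kappa\ge-\kappa. \tag{6}$$

In particular, the closure of $Z$ lies in the open set $W=\{|w|<1,\ \operatorname{dist}(u,\gamma)<2\}$.

Let $u_\nu$ be the value taken by $u$ when $x^\nu$ is replaced by $x^\nu-J_\nu^Tw$. Then $u_\nu$ is linear in $\mathbf x$, it does not depend on $x^\nu$, and $|u_\nu-u|\le|w|$. On $W$ the function

$$a_\nu=s(u)-s(u_\nu)$$

is therefore smooth, with $|a_\nu|\le\Lambda$. Hence $|a_\nu Q|\le1/2$ on $Z$, and we can define

$$\theta_\nu=\begin{cases}\dfrac{Q}{1+a_\nu Q}&\text{on }Z,\\[2mm] Q&\text{elsewhere,}\end{cases}\qquad\qquad P=g(Q)-e^{s(u)}g(-Q). \tag{7}$$

Here $g(t)=e^{-1/t}$ for $t>0$ and $g(t)=0$ for $t\le0$. The last term of $P$ is understood to be zero outside $W$.

**Lemma 4** *There are $\kappa>0$, $L\ge1$ and $\varepsilon_0>0$, depending only on $c_1,\dots,c_N$, such that the following hold for every $R\ge2$.*

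*(i) Each $\theta_\nu$ is continuously differentiable and convex in $x^\nu$. It is $L$-Lipschitz in the norm $\|\cdot\|$, and its gradient is $L$-Lipschitz in the norm $|\cdot|$.*

*(ii) $P$ is a $C^\infty$ ordinal potential on all of $\mathbb R^c$.*

*(iii) At every point of $Z$, some player gains more than $\varepsilon_0$ by a step of Euclidean length at most 1.*

*Proof* All $O(\cdot)$ constants below are independent of $R$ and $\kappa$.

(i) Put $H_\nu=\theta_\nu-Q$. This function equals $-a_\nu Q^2/(1+a_\nu Q)$ on $Z$ and vanishes elsewhere. Because of the factor $Q^2$, it is continuously differentiable, and $\nabla H_\nu=0$ outside $Z$.

On $Z$, the function $a_\nu$ and its first two derivatives are $O(1)$. By (6), we also have $Q=O(\kappa)$, $\nabla Q=O(\sqrt\kappa)$ and $\nabla^2Q=O(1)$ there. Every term of $\nabla H_\nu$ and of $\nabla^2H_\nu$ contains a factor $Q$ or two factors $\nabla Q$. So both derivatives are $O(\kappa)$ on $Z$.

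It follows that $\nabla H_\nu$ is $O(\kappa)$-Lipschitz on $\mathbb R^c$. Indeed, on a segment that leaves $Z$, it suffices to compare each endpoint with the nearest point of the segment outside $Z$.

We can now write $\theta_\nu=q(w)+(H_\nu-\kappa\chi\beta)$. The term in parentheses vanishes for $|w|\ge2$, and its gradient is $O(\kappa)$ and $O(\kappa)$-Lipschitz. Also,

$$\nabla^2q(w)\succeq(1+|w|^2)^{-3/2}I .$$

Consider a unit-speed line in block $\nu$. Along it, $w$ moves at unit speed and $\theta_\nu$ has a Lipschitz derivative. The second derivative of $\theta_\nu$ is nonnegative where $|w|>2$. It is at least $5^{-3/2}-O(\kappa)$ almost everywhere on the rest of the line. Fix $\kappa$ so small that this quantity is nonnegative. Then $\theta_\nu$ is convex in $x^\nu$. The Lipschitz bounds follow because $\nabla q$ and $\nabla^2q$ are bounded.

(ii) The function $P$ is smooth because $g$ and $Q$ are smooth and the closure of $Z$ lies in $W$.

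Fix $\mathbf x^{-\nu}$. If the corresponding slice meets $Z$, put $\sigma=s(u_\nu)$, which is constant on the slice. Otherwise put $\sigma=0$. On $Z$ we have $\theta_\nu<0$ and

$$\frac1{\theta_\nu}+\sigma=\frac1Q+s(u).$$

Outside $Z$ we have $\theta_\nu=Q\ge0$. So, on the whole slice,

$$P=g(\theta_\nu)-e^{\sigma}g(-\theta_\nu).$$

The right-hand side is a strictly increasing function of $\theta_\nu$, which proves (ii).

(iii) On $Z$, let $F=\nabla_{\mathbf x}Q-Q^2\nabla_{\mathbf x}s(u)$, and denote its blocks by $F^\nu$. Since $u_\nu$ does not depend on $x^\nu$, differentiating (7) gives

$$\nabla_{x^\nu}\theta_\nu=\frac{F^\nu}{(1+a_\nu Q)^2}. \tag{8}$$

If the gradients are taken in the coordinates $(w,u)$ instead, $F$ becomes $(\nabla q,\ \kappa\nabla\varphi-Q^2\nabla s)$. By Lemma 3(iii), the squared length of this vector is at least

$$\frac{|w|^2}{1+|w|^2}+4\kappa^2\varphi+\frac{Q^4}{\Lambda^2}. \tag{9}$$

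By (6), $q+\kappa\varphi+|Q|=\kappa$, so one of these three terms is at least $\kappa/3$. Since $2q\le|w|^2<1/4$, the quantity (9) is bounded below by a positive constant independent of $R$.

The change of coordinates is a fixed linear isomorphism. Hence (8) gives a constant $\eta\in(0,1]$ such that, at every point of $Z$, some player has $|\nabla_{x^\nu}\theta_\nu|\ge\eta$. A step of length $\eta/L$ against this gradient gains at least $\eta^2/(2L)$. Take $\varepsilon_0=\eta^2/(4L)$. □

**Theorem 2** *Fix $N$ and the numbers $i_\nu$ and $c_\nu$, with $d\ge1$. There is $C_0>0$ such that, for every sufficiently small $\varepsilon>0$, there are a game (1) and a point $\mathbf x^0\in\Omega$ with the following properties.*

*(i) $X=[-1,1]^n$, one can take $G=1$, and the game has a $C^\infty$ ordinal potential.*

*(ii) Every improvement path in $\Omega$ from $\mathbf x^0$ to an $\varepsilon$-approximate equilibrium has at least $C_0\varepsilon^{-d}$ steps.*

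*If the gradients $\nabla\theta_\nu$ are also required to be 1-Lipschitz, the same holds with $C_0\varepsilon^{-d/2}$ steps.*

*Proof* Take the game (7), and let $\mathbf x^0$ be given by $w=0$ and $u=\gamma(0)$. Then $Q(\mathbf x^0)=-\kappa$ and $P(\mathbf x^0)=-e^{-1/\kappa}$.

Along an improvement path from $\mathbf x^0$ we have $P\le P(\mathbf x^0)<0$. So the path stays in $Z$ and satisfies $s(u)+1/Q\ge-1/\kappa$. Since $-\kappa\le Q<0$, this implies $s(u)\ge0$.

Both ends of a step have $|w|<1/2$, so the step has length less than 1. The segment traced by $u$ therefore stays in $U$, and the step changes $s(u)$ by at most $\Lambda$.

By Lemma 3(i) and (6), there is a constant $C_1$ such that every point of $Z$ with $0\le s(u)\le R^d$ satisfies $\|\mathbf x\|\le C_1R-1$. Restrict the game to $[-\ell,\ell]^c$, with $\ell\ge C_1R$. At all these points the step of Lemma 4(iii) is feasible, so none of them is an $\varepsilon_0$-approximate equilibrium. A path from $\mathbf x^0$ to such an equilibrium must therefore take $s(u)$ from 0 to beyond $R^d$. It has at least $R^d/\Lambda$ steps.

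It remains to rescale. For $p\in\{1,2\}$, put

$$\ell=\Big(\frac{\varepsilon_0}{L\varepsilon}\Big)^{1/p},\qquad R=\lfloor\ell/C_1\rfloor,\qquad\tilde\theta_\nu(\mathbf x)=\frac{\theta_\nu(\ell\mathbf x)}{L\ell^p}.$$

For small $\varepsilon$ we have $R\ge2$ and $\ell\ge1$. The game with costs $\tilde\theta_\nu$ on $[-1,1]^c$ has the ordinal potential $P(\ell\mathbf x)$. Its costs are 1-Lipschitz, and for $p=2$ so are their gradients. All gains are multiplied by $\varepsilon/\varepsilon_0$. Hence at least $R^d/\Lambda\ge C_0\varepsilon^{-d/p}$ steps are needed from $\mathbf x^0/\ell$.

Finally, add the integer variables with range $[-1,1]$, and let neither the costs nor the potential depend on them. □

The moves of Algorithm 1 form an improvement path. So Theorems 1 and 2 together determine its worst case for balanced dimensions.

**Corollary 1** *Fix balanced dimensions with $d\ge1$, an integer $h\ge N$, and $r_0\in(0,1]$. Consider the games (1) of these dimensions with $G\le1$, $D\le2$ and $r\ge r_0$ that have a continuous ordinal potential. For every rule that chooses each player at least once in any $h$ consecutive iterations, the worst-case number of iterations of Algorithm 1, over these games and their starting points, is*

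$$\Theta\big(\varepsilon^{-(c_2+\dots+c_N)}\big)\qquad\text{as }\varepsilon\to0 .$$

*The same holds if the potential is replaced by Assumption 1.*

*Proof* In this class $\alpha=d$ and $K\le3^{n-c}$, so Theorem 1 gives the upper bound. The games of Theorem 2 belong to the class and give the lower bound. □

*Remark 2* Theorem 2 shows that the exact potential in [12, Theorem 5] cannot be replaced by an ordinal one. In the ordinal case, a uniform bound $O(1/\varepsilon)$ fails as soon as $d\ge2$, for instance for three players with one continuous variable each. If $d\ge3$, it fails even when the gradients of the costs are uniformly Lipschitz. No rule for choosing the players avoids this, and neither does any regularization under which each step improves the cost of the moving player.

*Remark 3* For NEPs with an ordinal potential, the exponent $d$ in Theorem 2 is optimal for all dimensions, balanced or not. Let $\Omega=\prod_\nu\Omega_\nu$. For each $\mu\ge2$, choose an $\varepsilon/(2G)$-net $S_\mu\subseteq\Omega_\mu$ that contains $x^{0,\mu}$ and has $O(\varepsilon^{-c_\mu})$ points.

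In each round, player 1 first adopts a best response, unless it already plays one. Then some player $\mu\ge2$ that can gain more than $\varepsilon/2$ within $S_\mu$ does so. If there is no such player, the current point is an $\varepsilon$-approximate equilibrium.

After the turn of player 1, the potential equals $\min_{x^1\in\Omega_1}P(x^1,\mathbf x^{-1})$. This value decreases strictly from round to round, so $\mathbf x^{-1}$ never repeats. The path therefore has $O(\varepsilon^{-d})$ steps. The argument does not apply with shared constraints, where the points of a net may be infeasible.

*Remark 4* Two questions remain open. For dimensions that are not balanced, we only prove that the worst-case exponent of Algorithm 1 lies between $d$ and $\alpha$. If the gradients of the costs are uniformly Lipschitz, we only prove that it lies between $d/2$ and $\alpha$.
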